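\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\D{\mathcal{D}}
\def\M{\mathcal{M}}
\def\U{\mathcal{U}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Uniform Recovery of Third-Order CP Models with Bounded Factors:\\
Iterative Thresholding and a Low-Degree Barrier at Rank $n^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
About $nr$ linear measurements determine every $n\times n\times n$ tensor of CP-rank $r$. We ask when a single measurement map of this size can also be inverted efficiently. We consider unit-norm tensors whose $r$ rank-one terms have norm $O(r^{-1/2})$, with no incoherence or genericity assumption, and recovery to any fixed accuracy. We construct a map with $(nr+r^{5/2})\operatorname{polylog}n$ rows from which a variant of Tensor Iterative Hard Thresholding recovers all such tensors, stably and in polynomial time. This is optimal up to logarithms for $r\le n^{2/3}$. We then prove that for \emph{every} linear map with polynomially fewer than $\min\{r^{5/2},n^{5/6}r^{4/3}\}$ rows, where $r\le n$, there is a distribution of such tensors, perturbed by noise of vanishing relative size, on which all low-degree polynomial estimators fail. Thus, in the low-degree model, no choice of measurements extends the optimal count to ranks between $n^{2/3+\Omega(1)}$ and $n$, and the exponents in our upper bound are sharp for $r\le n^{5/7}$.
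\end{abstract}

\section{Introduction}

Low-rank matrix recovery has a very complete theory. A single Gaussian map $\A$ with $O(nr)$ rows satisfies the restricted isometry property (RIP) on all $n\times n$ matrices of rank $r$, and every such matrix $X$ can be recovered stably from $y=\A(X)+z$ in polynomial time \cite{CP}. One may use convex programming, or the matrix form of Iterative Hard Thresholding (IHT) \cite{BD},
\begin{equation}\label{eq:IHT}
X^{j+1}=\mathcal H\big(X^j+\A^*(y-\A(X^j))\big),
\end{equation}
where $\mathcal H$ truncates the singular value decomposition. The number of measurements is optimal, the algorithm is efficient, and the guarantee is \emph{uniform}, meaning that one map serves all signals. This paper studies how far these three properties remain compatible for tensors.

\subsection{Uniform recovery of tensors}

Rauhut, Schneider and Stojanac \cite{RSS} analyzed Tensor IHT (TIHT) in the Tucker and related formats, under an assumption on the quality of each thresholding step. Grotheer, Li, Ma, Needell and Qin \cite{GLMNQ} took up the CANDECOMP/PARAFAC (CP) format with bounded factors. In order three their model is
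\begin{equation}\label{eq:S}
S_{r,R}=\Big\{X=\sum_{a=1}^r x_{a1}\otimes x_{a2}\otimes x_{a3}\ :\ \|X\|_F=1,\ x_{ai}\in\R^n,\ \|x_{ai}\|_2\le R\Big\}.
\end{equation}
A sum of $r$ orthogonal terms of equal size has $R^3=r^{-1/2}$, and we call the model \emph{balanced} when $R^3=O(r^{-1/2})$. Let $\|\cdot\|_*$ be the tensor nuclear norm, whose unit ball is the convex hull of the unit rank-one tensors. Then $\|X\|_*\le rR^3$ on $S_{r,R}$.

Gaussian maps satisfy the tensor RIP on $S_{r,R}$ with about $nr$ rows \cite{GLMNQ}; see also \cite{IFL,ZK}. This does not give an efficient algorithm. The convergence theorem of \cite{GLMNQ} needs an isometry constant of order $2^{-n^\alpha}$, and its thresholding routine \cite{SWZ} takes time exponential in $r$. The nuclear norm is NP-hard to compute \cite{FL}, and its semidefinite relaxations lead to about $n^{3/2}r$ measurements \cite{BM,HSS}. For Gaussian maps there is low-degree evidence that the power $n^{3/2}$ is unavoidable \cite{LZ}.

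Structured maps can do better. Forbes and Shpilka \cite{FS} recover all tensors of order $d$ and rank $r$ exactly from $dn\,r^{O(\log d)}$ noiseless measurements. Shah, Rao and Tang \cite{SRT} use $O(nr)$ noiseless measurements to recover a fixed tensor with nondegenerate factors. Sketches for the Tucker format are studied in \cite{HINRS}, and the RIP for two-stage modewise maps in \cite{HINPR}. These results leave open whether a count near $nr$ is possible for an algorithm that is at once uniform, stable and efficient.

\subsection{Contributions and Organization}

For balanced third-order models and recovery to a fixed accuracy, we locate a transition at $r=n^{2/3}$.

Theorem~\ref{thm:main} gives, for each $s\le n$, a map with $O((ns+s^{5/2})\log^{10}n)$ rows and a polynomial-time variant of TIHT. For all $X$ and $z$, given bounds $\tau\ge\|X\|_*$ and $\eta\ge\|z\|_2$, it achieves
\[
\|\hat X-X\|_F\le \tau/\sqrt s+C\eta\log n .
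\]
For balanced models we take $s$ to be a constant multiple of $r$. The count is then optimal up to logarithms when $r\le n^{2/3}$.

Theorem~\ref{thm:lower} concerns an arbitrary linear map with at most $s^{-\delta}\min\{s^{5/2},n^{5/6}s^{4/3}\}$ rows, where $s\le n$. It produces a distribution of slightly noisy balanced tensors of rank at most $4s$ on which polynomials of degree $s^{c\delta}$ do essentially no better than the zero estimator. The lower bound exceeds $nr$ by a power of $n$ for $n^{2/3+\Omega(1)}\le r\le n$. Together with a dimension count, it matches the exponents of the upper bound for $r\le n^{5/7}$.

The algorithm returns an approximation in Tucker form, and we do not claim exact recovery or a CP decomposition. The lower bound is an unconditional theorem about low-degree polynomials. These are a standard proxy for efficient noise-tolerant algorithms \cite{KWB,SW}, but the theorem does not rule out all polynomial-time algorithms.

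Section~\ref{sec:main} analyzes the algorithm, and Section~\ref{sec:maps} constructs the measurements it needs. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:conclude} lists open questions.

\section{Main Results for TIHT with Bounded Factors}\label{sec:main}

Throughout, $C$ and $c$ are positive absolute constants, $n$ exceeds an absolute constant, and $1\le s\le n$ is an integer. We write $X_{(i)}$ for the mode-$i$ unfolding of $X$. For a matrix, $\sigma_1\ge\sigma_2\ge\dots$ are the singular values, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{S_1}$ is the sum of the singular values. We write $\|\A\|_{HS}$ for the Frobenius norm of the matrix of $\A$. The Gaussian width of a set is $w(\mathcal S)=\E\sup_{S\in\mathcal S}|\langle G,S\rangle|$.

We freely use Gaussian concentration, Sudakov's inequality and the standard bounds on Gaussian matrices \cite{V}. We also use the deviation inequality of \cite{LMPV}: if $\B$ has $m$ rows and independent $N(0,1/m)$ entries, then with probability at least $1-2e^{-n}$,
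\begin{equation}\label{eq:dev}
\sup_{S\in\mathcal S}\big|\|\B(S)\|_2-\|S\|_F\big|\le \frac{C}{\sqrt m}\Big(w(\mathcal S)+\sqrt n\,\sup_{S\in\mathcal S}\|S\|_F\Big).
\end{equation}
We call such a $\B$ a Gaussian map.

Our thresholding step first selects a subspace of dimension about $s$ in each mode, and then projects the core tensor onto a convex set. Finding a subspace that captures the residual plays the role of the head approximation in \cite{HIS}. The convex set is a form of the relaxations in \cite{BM,HSS}.

\begin{definition}
Let $K_\rho$ consist of the $Z\in\R^{\rho\times\rho\times\rho}$ such that $\|Z_{(i)}\|_{S_1}\le1$ for $i=1,2,3$ and there are $\Lambda,\Sigma$ with
\[
\begin{pmatrix}\Lambda&Z_{(1)}\\ Z_{(1)}^T&\Sigma\end{pmatrix}\succeq0,\qquad \Sigma^{\rm pt}\succeq0,\qquad \tr\Lambda\le1,\qquad\tr\Sigma\le1 .
\]
Here $(\Sigma^{\rm pt})_{bc,b'c'}=\Sigma_{bc',b'c}$ is the partial transpose.
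\end{definition}

The next estimate is essentially known \cite{BM,HSS}.

\begin{lemma}\label{lem:K}
The set $K_\rho$ is symmetric and convex, contains the nuclear unit ball, and satisfies $w(K_\rho)^2\le C\rho^{3/2}\sqrt{\log 2\rho}$.
\end{lemma}
\begin{proof}
Symmetry and convexity are clear. For $x\otimes y\otimes z$ with unit factors, take $\Lambda=xx^T$ and $\Sigma=yy^T\otimes zz^T$. For $Z\in K_\rho$, the Cauchy--Schwarz inequality gives
\[
\langle G,Z\rangle^2\le\langle G_{(1)}^TG_{(1)},\Sigma\rangle\le\rho+\|(G_{(1)}^TG_{(1)}-\rho I)^{\rm pt}\| .
\]
Up to a permutation of columns, the last matrix is $\sum_a(G_a\otimes G_a^T-\E\, G_a\otimes G_a^T)$, where $G_1,\dots,G_\rho$ are the slices of $G$. By symmetrization and the matrix Khintchine inequality, its expected norm is at most $C\sqrt{\log2\rho}\;\E(\sum_a\|G_a\|^4)^{1/2}\le C\rho^{3/2}\sqrt{\log2\rho}$.
\end{proof}

Fix a sufficiently small absolute constant $c_0$ and set
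\[
\ell=\lceil\log_2n\rceil,\qquad \eps=c_0/\sqrt\ell,\qquad \bar\rho=\lceil2^{18}s/\eps^2\rceil .
\]
Let $\mathcal T$ be the set of tensors $(U_1\otimes U_2\otimes U_3)Z$ where $\rho\le\min\{n,\ell\bar\rho\}$, $U_i\in\R^{n\times\rho}$, $\|U_i\|\le1$, $Z\in2\sqrt s\,K_\rho$ and $\|Z\|_F\le1$. The normalized residuals of the algorithm will lie in
\[
\D=\{X:\|X\|_*\le2\sqrt s,\ \|X\|_F\le1\}+\mathcal T .
\]

\begin{lemma}\label{lem:D}
The set $\D$ is symmetric and is closed under orthogonal projections in any one mode. Every $X\in\D$ has $\|X\|_F\le2$ and $\|X_{(i)}\|_{S_1}\le4\sqrt s$. Moreover,
\[
w(\D)^2\le\mu:=C(ns+s^{5/2})\ell^4 .
\]
\end{lemma}
\begin{proof}
Only the width needs an argument. The nuclear unit ball has width at most $C\sqrt n$. For fixed $\rho,U_1,U_2,U_3$, the supremum of $\langle G,\cdot\rangle$ over the corresponding part of $\mathcal T$ is $1$-Lipschitz in $G$ and has mean at most $2\sqrt s\,w(K_\rho)$. Take a union bound over $\rho$ and over $n^{-2}$-nets, in operator norm, for the $U_i$. This gives $w(\mathcal T)^2\le Cs(\ell\bar\rho)^{3/2}\sqrt\ell+Cn\ell^2\bar\rho$. Finally, $\bar\rho\le Cs\ell$.
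\end{proof}

Let $\mathcal Q$ be the set of powers of two in $[1,2^{15}s]$. The following theorem, proved in Section~\ref{sec:maps}, supplies the subspaces.

\begin{theorem}\label{thm:find}
For each mode $i$ there are a random linear map $\M_i$ with at most $C\mu\ell^6$ rows and a polynomial-time procedure $\mathrm{Find}_i$ with the following properties, with probability at least $1-e^{-cn}$. First, $\|\M_i\|_{HS}^2\le2|\mathcal Q|n^3$. Second, for all $X\in\D$ and $\|e\|_2\le\eps$, the subspace $V=\mathrm{Find}_i(\M_i(X)+e)\subset\R^n$ has dimension at most $\bar\rho$ and satisfies $\|P_{V^\perp}X_{(i)}\|_F\le1/10$.
\end{theorem}

Let $\A_0$ be a Gaussian map with $\lceil C\mu/\eps^2\rceil$ rows, let $\nu=1+3|\mathcal Q|$, and define
\begin{equation}\label{eq:A}
\A=\nu^{-1/2}(\A_0,\M_1,\M_2,\M_3).
\end{equation}

\begin{algorithm}[H]
\caption{TIHT with sketched subspaces}\label{alg}
\begin{algorithmic}[1]
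\State\textbf{Input:} $y=\A(X)+z$ and bounds $\tau\ge\|X\|_*$, $\eta\ge\|z\|_2$, rescaled so that $\tau=\sqrt s$
\State\textbf{Initialize:} $(y_0,y_1,y_2,y_3)=\sqrt\nu\,y$, \ $j=0$, \ $X^0=0$, \ $V_i^0=\{0\}$, \ $t_0=\sqrt s$
\While{$t_j>\max\{1,\sqrt\nu\,\eta/\eps\}$}
\State $\rho=\min\{n,(j+1)\bar\rho\}$
\State for each $i$, extend $V_i^j+\mathrm{Find}_i\big((y_i-\M_i(X^j))/t_j\big)$ to a subspace $V_i^{j+1}$ of dimension $\rho$
\State let the columns of $U_i$ be an orthonormal basis of $V_i^{j+1}$
\State $W^j=X^j+\A_0^*(y_0-\A_0(X^j))$
\State $X^{j+1}=$ Euclidean projection of $W^j$ onto $\sqrt s\,(U_1\otimes U_2\otimes U_3)K_\rho$
\State $t_{j+1}=t_j/2$, \ $j\gets j+1$
\EndWhile
\State\textbf{Output:} $\hat X=X^j$, with the rescaling undone
\end{algorithmic}
\end{algorithm}

The algorithm uses singular value decompositions and semidefinite programs of polynomial size. We analyze exact solutions. Feasible solutions of inverse-polynomial accuracy satisfy the same estimates, with slightly larger constants.

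\begin{theorem}[Uniform recovery]\label{thm:main}
Let $1\le s\le n$. The map \eqref{eq:A} has $m\le C(ns+s^{5/2})\log^{10}n$ rows. With probability at least $1-e^{-cn}$ it satisfies $\|\A\|_{HS}^2\le2n^3$, and simultaneously for all $X\in\R^{n\times n\times n}$, $z\in\R^m$, $\tau\ge\|X\|_*$ and $\eta\ge\|z\|_2$, Algorithm~\ref{alg} runs in polynomial time and returns $\hat X$ with
\[
\|\hat X-X\|_F\le\frac{\tau}{\sqrt s}+C\eta\log n .
\]
\end{theorem}
\begin{proof}
The bounds on $m$ and $\|\A\|_{HS}$ follow from Theorem~\ref{thm:find} and concentration of $\|\A_0\|_{HS}$. By \eqref{eq:dev} on $\D+\D$ and polarization,
\begin{equation}\label{eq:bil}
|\langle\A_0(Y),\A_0(Y')\rangle-\langle Y,Y'\rangle|\le C\eps,\qquad\|\A_0(Y)\|_2\le3\qquad(Y,Y'\in\D).
\end{equation}
There are at most $\ell$ iterations. We show by induction that $\|X-X^j\|_F\le t_j$. This proves the theorem, because $\sqrt\nu/\eps\le C\log n$. For $j=0$ it follows from $\|X\|_F\le\|X\|_*$.

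Suppose iteration $j$ is executed, so that $t_j>1$ and $\sqrt\nu\|z\|_2\le\eps t_j$. Let $\mathcal P^j$ be the projection onto $V_1^j\otimes V_2^j\otimes V_3^j$. The decomposition
\[
X-X^j=(X-\mathcal P^jX)+(\mathcal P^jX-X^j)
\]
is orthogonal. Its first term has nuclear norm at most $2\sqrt s$. The core of its second term lies in $2\sqrt s\,K_\rho$ with $\rho=\dim V_i^j$. Hence $(X-X^j)/t_j\in\D$. The columns of $X^j_{(i)}$ lie in $V_i^{j+1}$, so Theorem~\ref{thm:find} gives
\[
\|X-\mathcal P^{j+1}X\|_F^2\le\sum_{i=1}^3\|P_{(V_i^{j+1})^\perp}(X-X^j)_{(i)}\|_F^2\le\frac{3t_j^2}{100}.
\]

Put $\Delta=X^{j+1}-\mathcal P^{j+1}X$ and $b=\max\{\|\Delta\|_F,t_j\}$. Then $\Delta/b\in\mathcal T\subset\D$. The tensor $\mathcal P^{j+1}X$ belongs to the convex set onto which we project, and $X-\mathcal P^{j+1}X$ is orthogonal to $\Delta$. With $e=y_0-\A_0(X)$, we obtain from \eqref{eq:bil} that
\[
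\|\Delta\|_F^2\le\langle W^j-X,\Delta\rangle=\langle(\A_0^*\A_0-I)(X-X^j),\Delta\rangle+\langle e,\A_0(\Delta)\rangle\le C\eps\,t_jb .
\]
Since $C\eps\le1/16$, this forces $\|\Delta\|_F\le t_j/4$. Therefore $\|X-X^{j+1}\|_F^2\le(\frac3{100}+\frac1{16})t_j^2\le t_{j+1}^2$.
\end{proof}

\begin{corollary}\label{cor}
Fix $K\ge2$ and $\zeta\in(0,1)$, and let $2\le r\le n$ and $R^3=K/\sqrt r$. There is a map with $O_{K,\zeta}((nr+r^{5/2})\log^{10}n)$ rows from which every $X\in S_{r,R}$ is recovered in polynomial time with error at most $\zeta+C\eta\log n$. Any map that allows error less than $1$ on all of $S_{r,R}$, even without noise, has at least $n\lfloor r/2\rfloor$ rows.
\end{corollary}
\begin{proof}
Use $\tau=K\sqrt r$ and $s=\lceil K^2r/\zeta^2\rceil$, padding the tensor with zeros if $s>n$. For the converse let $h=\lfloor r/2\rfloor$. A unit tensor in $\R^n\otimes\R^h\otimes e_1$ has singular values with $\sum_a\sigma_a\le\sqrt h$. Splitting its $a$th term into $\lceil\sigma_a\sqrt h\rceil$ equal pieces shows that it lies in $S_{r,R}$. A map with fewer than $nh$ rows annihilates such a tensor and its negative.
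\end{proof}

\subsection{Measurement maps that reveal subspaces}\label{sec:maps}

We compress the long side of an unfolding to length $p$ and then measure the resulting matrix. We can afford to recover its top $q$ singular directions when $pq\approx\mu$. Such a compression distorts some elements of $\D$ badly. The proof shows that the distortion has small $S_1$ norm, so that the $q$th singular value remains visible. We then use all dyadic values of $q$.

\begin{proof}[Proof of Theorem~\ref{thm:find}]
Identify tensors with their $n\times n^2$ unfoldings in mode $i$. For $q\in\mathcal Q$ set
\[
p=\lceil C_1\ell^2\mu/(\eps^2q)\rceil,
\]
with $C_1$ large, so that $p\ge\max\{n,16q\}$. Let $H_q$ be a Gaussian map from $\R^{n^2}$ to $\R^p$. Let $\B_q$ be an independent Gaussian map on $\R^{n\times p}$ with $\lceil C_2pq/\eps^4\rceil\le C\mu\ell^5$ rows. Define
\[
\M_i(X)=\big(\B_q(XH_q^T)\big)_{q\in\mathcal Q}.
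\]
The bound on $\|\M_i\|_{HS}$ follows from concentration, first in $H_q$ and then in $\B_q$. We use the norm
\[
\|M\|_{[q]}=q^{-1/2}\sum_{a\le q}\sigma_a(M)\le\min\big\{\|M\|_F,\ q^{-1/2}\|M\|_{S_1},\ q^{1/2}\|M\|\big\}.
\]
In Steps 1--3 we fix $q$ and drop the subscripts. All events hold with probability at least $1-e^{-cn}$, and the constants do not depend on $c_0$.

\emph{Step 1: the shape of the distortion.} Let $r_j=2^{1-j}$ for $0\le j\le J=4\ell$. By Sudakov's inequality there are $r_j$-nets $\mathcal N_j\subset\D$, with $\mathcal N_0=\{0\}$, such that $|\mathcal N_j||\mathcal N_{j-1}|\le e^{u_j}$ for $u_j=C\mu/r_j^2$. Let $\pi_jX$ be a point of $\mathcal N_j$ nearest to $X$.

An increment $Y=\pi_jX-\pi_{j-1}X$ has $\|Y\|_F\le3r_j$. Write $Y=Y'+Y''$, where $Y'$ is a best approximation of rank at most $\lfloor u_j/p\rfloor$. Then $\|Y''\|\le3r_j\sqrt{p/u_j}$. As a function of the standard Gaussian matrix $\sqrt p\,H$, the norm $\|Y'H^T\|_{S_1}$ has mean at most $3r_j\sqrt{u_j/p}$ and Lipschitz constant at most $3r_j/\sqrt p$. The norm $\|Y''H^T\|_F$ has mean at most $3r_j$ and Lipschitz constant at most $3r_j/\sqrt{u_j}$. A union bound gives, for all increments,
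\[
\|Y'H^T\|_{S_1}\le C\sqrt{\mu/p},\qquad\|Y''H^T\|_F\le Cr_j .
\]
Also $\|(X-\pi_JX)H^T\|_{S_1}\le r_J\|H\|_F\le4n^{-3}$. Let $\mathcal S$ be the Minkowski sum over $j$ of the finite sets $\{Y''H^T\}\cup\{0\}$. It has radius at most $C$ and width at most $C\sum_jr_j\sqrt{u_j}\le C\ell\sqrt\mu$. Summing the increments, every $X\in\D$ satisfies
\begin{equation}\label{eq:LS}
XH^T=L+S,\qquad\|L\|_{S_1}\le\eps\sqrt q,\qquad S\in\mathcal S .
\end{equation}
Choose $j_0$ with $\eps/2<r_{j_0}\le\eps$ and write $X_0=\pi_{j_0}X$. Summing only over $j>j_0$ gives
\begin{equation}\label{eq:rem}
\|(X-X_0)H^T\|_{[q]}\le C\eps .
\end{equation}

\emph{Step 2: the $q$th singular value survives.} Fix $X_0\in\mathcal N_{j_0}$ of rank at least $q$, and let the columns of $O$ be its top $q$ right singular vectors. Then $\sigma_a(X_0H^T)\ge\sigma_q(X_0)\sigma_a(HO)$ for $a\le q$. The average of $\sigma_a(HO)$ over $\lceil q/2\rceil\le a\le q$ has mean at least $1-\sqrt{q/p}\ge3/4$ and Lipschitz constant at most $\sqrt{2/(pq)}$. Hence $\sigma_{\lceil q/2\rceil}(HO)\ge1/2$ except with probability $e^{-pq/64}$. A union bound over $\mathcal N_{j_0}$ and \eqref{eq:rem} give
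\begin{equation}\label{eq:low}
\sqrt q\,\sigma_q(X_0)\le4\|XH^T\|_{[q]}+C\eps\qquad(X\in\D).
\end{equation}
If $X_0$ has rank less than $q$, this is trivial.

\emph{Step 3: decoding.} Let $q'=\lceil q/\eps^2\rceil$. Let $\mathcal W$ be the set of $n\times p$ matrices of rank at most $q'$ and Frobenius norm at most one, and let $\mathcal E=\mathcal S+\{L:\|L\|_{S_1}\le2\eps\sqrt q\}$. The set $\mathcal E+\mathcal W$ has width at most $C\sqrt{pq}/\eps$ and radius at most $C\sqrt q$. By \eqref{eq:dev}, the map $\B$ preserves norms on it up to an additive error $\eps$.

We receive $b=\B(M)+e$, where $M=XH^T=L+S$ and $\|e\|_2\le\eps$. Compute
\[
\hat L\in\operatorname*{argmin}_{\|L'\|_{S_1}\le\eps\sqrt q}\|b-\B(L')\|_2,\qquad \hat S=\B^*(b-\B(\hat L)).
\]
Since $L$ is feasible, $\|b-\B(\hat L)\|_2\le\|\B(S)\|_2+\eps\le C$. As $M-\hat L\in\mathcal E$, it follows that $\|M-\hat L\|_F\le C$. Polarization now yields
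\[
|\langle M-\hat L-\hat S,W\rangle|\le C\eps\qquad(W\in\mathcal W).
\]
In particular $\|M-\hat L-\hat S\|_{[q]}\le C\eps$ and $\sigma_{q'}(\hat S)\le C/\sqrt{q'}\le C\eps/\sqrt q$. Also $\sigma_q(\hat L)\le\eps/\sqrt q$. Let $V_q$ be spanned by the top $q$ left singular vectors of $\hat L$ and the top $q'$ of $\hat S$ (all of them, if there are fewer). Every orthogonal projection $P$ that annihilates $V_q$ then satisfies
\begin{equation}\label{eq:PM}
\|PXH_q^T\|_{[q]}\le C\eps .
\end{equation}

\emph{Step 4: combining the scales.} The procedure returns $V=\sum_qV_q$, whose dimension is at most $\bar\rho$. The matrix $X'=P_{V^\perp}X$ again belongs to $\D$. By \eqref{eq:low} and \eqref{eq:PM}, its net point satisfies $q\,\sigma_q(X'_0)^2\le C\eps^2$ for every $q\in\mathcal Q$. With $q_*=\max\mathcal Q>2^{14}s$,
\[
\|X_0'\|_F^2\le\sum_{q\in\mathcal Q}q\,\sigma_q(X'_0)^2+\frac{\|X_0'\|_{S_1}^2}{2q_*}\le Cc_0^2+2^{-11}.
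\]
For small $c_0$ this gives $\|X'\|_F\le\|X_0'\|_F+\eps\le1/10$.
\end{proof}

\section{A Lower Bound for All Measurement Maps}\label{sec:lower}

The term $s^{5/2}$ in Theorem~\ref{thm:main} is the cost of recovering the core from Gaussian measurements. One might hope that a better map would remove it. We show that, for low-degree estimators, no map does.

\begin{theorem}[Low-degree barrier]\label{thm:lower}
For every $\delta\in(0,1]$ there is $s_0$ such that the following holds for $s_0\le s\le n$. Let $\A:\R^{n\times n\times n}\to\R^m$ be any linear map with
\begin{equation}\label{eq:m}
m\le s^{-\delta}\min\{s^{5/2},\,n^{5/6}s^{4/3}\}.
\end{equation}
Then there are random tensors $X$ and $Z$, whose law depends on $\A$, with these properties.
\begin{enumerate}
\item[(i)] With probability at least $1-C/s$, we have $\|X\|_F^2\ge cn^3$ and $X/\|X\|_F\in S_{4s,R}$ with $R^3=C/\sqrt s$.
\item[(ii)] $\E\|Z\|_F^2\le10s^{-\delta/20}n^3$ and $\E\|\A(Z)\|_2^2\le10s^{-\delta/20}\|\A\|_{HS}^2$.
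\item[(iii)] Every polynomial map $F:\R^m\to\R^{n\times n\times n}$ of degree at most $D=\lfloor s^{c\delta}\rfloor$ satisfies
\[
\E\|F(\A(X+Z))-X\|_F^2\ge(1-s^{-1/4})\,\E\|X\|_F^2 .
\]
\end{enumerate}
In (iii), the coefficients of $F$ may depend arbitrarily on $\A$ and on three random subspaces of dimension less than $s$ that contain the factors of $X$.
\end{theorem}

Under the normalization $\|\A\|_{HS}^2\le2n^3$ of Theorem~\ref{thm:main}, the noise $z=\A(Z)$ is smaller than $\|X\|_F$ by a power of $s$. Thus, when $s$ is a power of $n$, these instances are of the kind that Corollary~\ref{cor} handles.

We use the following result of Schramm and Wein.

\begin{theorem}[\cite{SW}, Theorem 2.2]\label{thm:SW}
Let $x\in\R$ and $S\in\R^m$ be random with all moments finite, and let $g\sim N(0,I_m)$ be independent of them. Let $\kappa_j$ be the array of joint cumulants $\kappa(x,S_{a_1},\dots,S_{a_j})$. Every polynomial $f$ of degree at most $D$ satisfies
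\[
\big(\E[xf(S+g)]\big)^2\le\E[f(S+g)^2]\,\sum_{j=0}^D\frac{\|\kappa_j\|_F^2}{j!}.
\]
\end{theorem}

We expand the cumulants in edge-colored graphs, as in the theory of random tensors \cite{Gu}; see \cite{KMW,W} for related low-degree analyses. We also choose the noise to cancel certain moments, in the spirit of \cite{DKS}. The main new step is Lemma~\ref{lem:graph}, which bounds every surviving graph for an arbitrary map.

\subsection{The hard distribution}

The class of polynomials in $\A(X+Z)$ depends only on the row space of $\A$. Let $A$ have orthonormal rows spanning this space, and put $\Pi=A^TA$. Tracing out the two modes other than $i$ from $\Pi$ leaves a positive semidefinite $n\times n$ matrix $\Pi_i$ of trace at most $m$. Let $P_i$ project onto eigenvectors for its $\lceil n/2\rceil$ smallest eigenvalues. Then
\begin{equation}\label{eq:deg}
\|P_i\Pi_iP_i\|\le2m/n .
\end{equation}
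This is the only way in which the distribution depends on $\A$. Set
\[
\gamma=\delta/20,\qquad\theta=s^{-\gamma},\qquad k=\lfloor s^{1-3\gamma}\rfloor,\qquad\lambda=s^{-1/2}.
\]
Let $U_1,U_2,U_3\in\R^{n\times k}$ have independent columns, with law $N(0,P_i/k)$ for $U_i$, and write $\U=U_1\otimes U_2\otimes U_3$. Independently, let $\xi_{ai}\in\mathbb C^k$, for $a\le s$ and $i\le3$, be standard complex Gaussian vectors. The signal is the real tensor
\[
X=\U\,\Xi,\qquad\Xi=2\lambda\sum_{a=1}^s\operatorname{Re}(\xi_{a1}\otimes\xi_{a2}\otimes\xi_{a3}).
\]
Let $E_i$ be the matrix $s^{-1}\sum_a\operatorname{Re}(\xi_{ai}\xi_{ai}^*)-I_k$, acting on mode $i$ of $\R^{k\times k\times k}$, and put
\[
\Sigma_N=\theta I-2(E_1+E_2+E_3).
\]
Let $\mathcal F$ be the event that $0\preceq\Sigma_N\preceq2\theta I$. Each $E_i$ is the error in a sample covariance of $2s$ standard Gaussian vectors. Since $\sqrt{k/s}=o(\theta)$, we have $\mathbb P(\mathcal F^c)\le6e^{-k}$. Given the $\xi_{ai}$, draw $N\sim N(0,\Sigma_N)$ on $\mathcal F$, and set $N=0$ otherwise. The noise is
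\[
Z=\U N+\sqrt\theta\,\Sigma_0^{1/2}G,\qquad\Sigma_0=\bigotimes_{i=1}^3(I_n+U_iU_i^T),
\]
where $G$ is an independent standard Gaussian tensor.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i) and (ii)]
Since $\E\,U_iU_i^T=P_i$, the covariance of $Z$ is at most $10\theta I$, which gives (ii). We have $\E\|\Xi\|_F^2=2k^3$, and expanding the square gives $\operatorname{Var}\|\Xi\|_F^2\le Ck^6/s+Ck^3$. Hence $\|\Xi\|_F^2\ge k^3$ with probability at least $1-C/s$. Except with probability $Cse^{-ck}$, all singular values of the $U_i$ are of order $\sqrt{n/k}$ and all $\|\xi_{ai}\|_2^2\le2k$. On these events $\|X\|_F^2\ge cn^3$, and $X$ is a sum of $4s$ real rank-one terms of norm at most $C\lambda n^{3/2}$. Balancing the three factors of each term gives (i).
\end{proof}

\subsection{Cumulants and colored graphs}

Let $\kappa_j\in(\R^{k^3})^{\otimes(j+1)}$ be the array of joint cumulants of one entry of $\Xi$ and $j$ entries of $\Xi+N$.

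For $j=2h-1$, consider bipartite multigraphs on $h$ white and $h$ black labeled vertices that are unions of three perfect matchings, colored $1,2,3$. The first white vertex is the \emph{root}. Let $\mathcal G_j$ consist of those graphs that are connected and have no parallel edges between non-root vertices. For even $j$, let $\mathcal G_j$ be empty. A half-edge is called a \emph{leg}. We identify $\Gamma\in\mathcal G_j$ with the tensor in $(\R^{k^3})^{\otimes(j+1)}$ that has one index for each leg and a factor $I_k$ for each edge.

\begin{lemma}\label{lem:cum}
For $j\le D$, up to an error of Frobenius norm at most $e^{-ck}$,
\[
\kappa_j=2s\lambda^{j+1}\binom{j}{\lceil j/2\rceil}\sum_{\Gamma\in\mathcal G_j}\operatorname{Sym}\Gamma,
\]
where $\operatorname{Sym}$ averages over permutations of the non-root vertices.
\end{lemma}
\begin{proof}
On $\mathcal F$, each conditional joint moment of $(\Xi,\Xi+N)$ given the $\xi_{ai}$ is a polynomial in the entries of $\Xi$ and $\Sigma_N$. Define the ideal moments by integrating this polynomial over the whole probability space. By Cauchy--Schwarz, true and ideal moments of order at most $D+1$ are at most $s^{CD}$ in size and differ by at most $e^{-k/2}s^{CD}$. The moment--cumulant formula gives bounds of the same form for the arrays $\kappa_j$. Since $D\log s=o(k)$, it suffices to compute the ideal cumulants.

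For a real tensor $T$ and one triple $(\xi_1,\xi_2,\xi_3)$, let $\psi=T(\xi_1,\xi_2,\xi_3)$ and
\[
\varphi=\|T(\xi_1,\cdot,\cdot)\|_F^2+\|T(\cdot,\xi_2,\cdot)\|_F^2+\|T(\cdot,\cdot,\xi_3)\|_F^2 .
\]
We have $\frac12\langle T,\Sigma_NT\rangle=(3+\theta/2)\|T\|_F^2-\lambda^2\sum_a\varphi_a$. Independence of the $s$ triples gives the identity of formal power series
\begin{equation}\label{eq:gen}
\sum_j\frac{\kappa_j[T^{\otimes j}]}{j!}=2s\lambda\,\operatorname{Re}\frac{\E[\xi_1\otimes\xi_2\otimes\xi_3\;e^{\lambda\psi+\lambda\bar\psi-\lambda^2\varphi}]}{\E[e^{\lambda\psi+\lambda\bar\psi-\lambda^2\varphi}]}.
\end{equation}
Moreover,
\[
e^{\lambda\psi+\lambda\bar\psi-\lambda^2\varphi}=\sum_{h,h'\ge0}\frac{\lambda^{h+h'}}{h!\,h'!}\sum_\pi(-\varphi)^{|\pi|}\psi^{h-|\pi|}\bar\psi^{h'-|\pi|},
\]
where $\pi$ ranges over partial matchings between $h$ white and $h'$ black vertices. Each summand of $\varphi$ represents a white and a black vertex joined by two parallel edges.

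Wick's formula therefore expresses both expectations in \eqref{eq:gen} as sums over colored bipartite graphs. In each graph, some vertex-disjoint pairs of parallel edges avoiding the root are marked, and each mark contributes a factor $-1$. The weights are multiplicative over components, so the division leaves exactly the connected rooted graphs. In such a graph no two non-root vertices are joined by three edges, and distinct double edges are vertex-disjoint. Summing over the markings gives a factor $1-1$ for each double edge that avoids the root. Only $\mathcal G_j$ remains, with coefficient $2s\lambda^{2h}/((h-1)!\,h!)$ for $j=2h-1$.
\end{proof}

The information carried by the measurements is described by $\Omega=A^T(A\Sigma_0A^T)^{-1}A$. Since $\Sigma_0\succeq I$ and $\Sigma_0^{1/2}\Omega\Sigma_0^{1/2}$ is a projection,
\begin{equation}\label{eq:Om}
\Omega\preceq\Pi,\qquad\Omega\preceq\Sigma_0^{-1},\qquad\U^T\Omega\,\U\preceq I .
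\end{equation}
Define the random seminorm $|\kappa|_\U^2=\langle\kappa,(I\otimes(\U^T\Omega\,\U)^{\otimes j})\kappa\rangle$, where the identity acts at the root. Put
\[
\alpha=\frac m{s\,k^{3/2}},\qquad\beta=\max\{1,\,s^{7/6}n^{-5/6}\}.
\]
Assumption \eqref{eq:m} gives
\begin{equation}\label{eq:ab}
2\alpha\beta\le Cs^{-\delta+9\gamma/2}<1 .
\end{equation}

\begin{lemma}\label{lem:graph}
Every $\Gamma\in\mathcal G_j$ satisfies
\[
s^{-j}\,\E|\Gamma|_\U^2\le(2j)^{Cj}\,k^{3/2}\,(2\alpha\beta)^{2j/5}.
\]
\end{lemma}
\begin{proof}
We have $|\Gamma|_\U^2=\langle\Psi,(I\otimes\Omega^{\otimes j})\Psi\rangle$ for $\Psi=(I\otimes\U^{\otimes j})\Gamma$. The tensor $\Psi$ has one Gaussian factor $U_i$ on each non-root leg of color $i$. We expand $\Psi$ and, in each term, choose at each vertex one of the first two inequalities in \eqref{eq:Om}. The first is effective on trees, because of \eqref{eq:deg}. The second is used to break cycles.

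\emph{Step 1: ordering the vertices.} All vertices named in this step are non-root. Two vertices are \emph{twins} if they have the same three distinct neighbors. Twins come in disjoint pairs, since three mutual twins would lie in a component $K_{3,3}$ without the root. Choose one vertex from each pair. A vertex $b_0$ is a \emph{center} if it has three distinct neighbors $a_1,a_2,a_3$ and there are three further vertices $b_1,b_2,b_3$ with $b_i$ adjacent to $a_l$ whenever $i\ne l$. Call the chosen twins and the centers \emph{late}. Order the non-root vertices so that the late ones come last.

\emph{Step 2: the expansion.} Wick products of centered jointly Gaussian variables satisfy \cite{J}
\begin{equation}\label{eq:wick}
g\,{:}g_1\cdots g_t{:}\;=\;{:}g\,g_1\cdots g_t{:}+\sum_{l=1}^t\E[gg_l]\;{:}\prod_{l'\ne l}g_{l'}{:}\,.
\end{equation}
Here $\E[(U_i)_{ab}(U_i)_{a'b'}]=(P_i)_{aa'}\delta_{bb'}/k$. We call the use of this covariance between two legs a \emph{contraction}.

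We process the vertices in order. In each term we label every processed vertex \emph{live} or \emph{dead}, keeping three invariants:
\begin{itemize}
\item the uncontracted factors at live vertices form a single Wick product;
\item the uncontracted factors at dead vertices are ordinary factors;
\item the contractions between live vertices form a forest.
\end{itemize}
To process $u$, apply \eqref{eq:wick} to its three independent factors. Each is either absorbed into the Wick product or contracted with a leg of an earlier live vertex. If no two of these contractions enter the same tree, declare $u$ live. Otherwise declare it dead. A dead vertex has at most one absorbed factor. Use \eqref{eq:wick} backwards to replace that factor by an ordinary factor minus contractions with earlier live legs.

This writes $\Psi$ as a signed sum of at most $(2j)^{Cj}$ terms. By the triangle inequality it suffices to bound one term.

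\emph{Step 3: the size of a term.} Suppose the term has $v$ live vertices, $f=j-v$ dead vertices and $e$ forest edges. Call a contraction \emph{regular} if its two legs form an edge of $\Gamma$, and let $\iota$ be the number of irregular contractions.

In each color, the edges of $\Gamma$ and the contractions form alternating paths and cycles. Summing over the indices in $\{1,\dots,k\}$, each cycle gives a factor $k$. Each path gives a factor $I_k$ between its end legs, which we call a \emph{link}. Each contraction also carries a factor $1/k$. A regular contraction forms a cycle of its own, and every other cycle has at least two contractions. Hence the total scalar factor is at most $k^{-\iota/2}$. The contractions and links together form a cubic multigraph on the $j+1$ vertices.

Replace $\Omega$ by $\Pi$ at live vertices and by $\Sigma_0^{-1}$ at dead vertices. The latter is a product over the three legs. On an uncontracted dead leg use $U_i^T(I+U_iU_i^T)^{-1}U_i\preceq I_k$, and on a contracted one use $(I+U_iU_i^T)^{-1}\preceq I_n$. The only randomness left is one Wick product of $t\le3j$ factors. Its second moment is at most $t!$ times the second moment obtained by making all $t$ factors independent, since symmetrizing an array does not increase its norm.

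With independent factors, the expectation is a product over links and trees. A link contributes $k$, times $1/k$ for each live end. A tree with $d$ vertices contributes the expected squared norm of the contraction, along that tree, of $d$ independent Gaussian tensors with covariance $(P_1\otimes P_2\otimes P_3)\Pi(P_1\otimes P_2\otimes P_3)$. By \eqref{eq:deg}, such a tensor $T$ has $\E\,T_{(i)}T_{(i)}^T\preceq(2m/n)I$ and $\E\|T\|_F^2\le m$. Removing leaves one at a time bounds the contribution of the tree by $m(2m/n)^{d-1}$.

Let $e_1$ and $e_0$ count the edges of the cubic multigraph with two live ends and with no live end. The latter are all links. Counting legs gives $e_1-e_0=\frac32(v-f-1)$. Up to the factor $(3j)!$, the expected squared seminorm of the term, multiplied by $s^{-j}$, is therefore at most
\begin{equation}\label{eq:term}
s^{-v-f}\,k^{-\iota}\,m^v(2/n)^e\,k^{e_0-(e_1-e)}\le k^{3/2}\,\alpha^v\,(2k/n)^e\,k^{f/2-\iota},
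\end{equation}
where we used $k\le s$.

\emph{Step 4: counting dead vertices.} Assign each dead vertex to the final tree containing the two contractions that made it dead. Consider a final tree with $d$ vertices and $f'$ assigned dead vertices, touched by $\iota'$ irregular contractions. Every contraction touches exactly one tree. We claim that
\begin{equation}\label{eq:comb}
f'-2\iota'\le\min\Big\{\frac{2d}3,\ \frac{4(d-1)}5\Big\}.
\end{equation}
The tree has $d+2$ free legs, so $f'\le\lfloor(d+2)/2\rfloor$. This proves the claim if $\iota'\ge1$ or $d\ge5$. Otherwise all relevant contractions are edges of $\Gamma$ between non-root vertices. Each assigned vertex is then adjacent to two distinct vertices of the tree on the same side of the bipartition. Thus $f'=0$ for $d\le2$, and it remains to exclude $(d,f')=(3,2)$ and $(4,3)$.

If $(d,f')=(3,2)$, the tree is a path $a,b,a'$, and two dead vertices $b',b''$ are adjacent to both $a$ and $a'$. So $a$ and $a'$ are twins, and one of them is late. The vertices $b',b''$ come after both, so they are late too. Neither is a center, because the neighbors of a center have distinct neighborhoods. Hence both are chosen twins. Their twins are adjacent to $a$ and are not chosen, so both equal $b$. This is impossible.

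If $(d,f')=(4,3)$, the tree is not a path, since a path has three free legs on each side. It is therefore a star with middle vertex $b_0$ and leaves $a_1,a_2,a_3$. The three dead vertices $b_1,b_2,b_3$ use all six free legs and make $b_0$ a center. The vertex $b_1$ comes after $b_0$, so it is late. A twin of $b_1$ would be adjacent to $a_2$ and $a_3$ and hence equal $b_0$; but $a_1$ is adjacent to $b_0$ and not to $b_1$. So $b_1$ is a center. Its third neighbor must then be adjacent to $b_2$ and $b_3$. These eight vertices form a component of $\Gamma$ without the root, a contradiction. This proves \eqref{eq:comb}.

\emph{Step 5: the final bound.} By \eqref{eq:comb}, a tree with $d$ vertices contributes to the right side of \eqref{eq:term} at most
\[
(2\alpha)^d\,(s/n)^{d-1}\,s^{\min\{d/3,\;2(d-1)/5\}} .
\]
Put $b=s^{7/5}/n$, so that $\beta=\max\{1,b\}^{5/6}$. If $d\le6$, the last two factors have product $b^{d-1}\le\beta^d$. If $d\ge6$, then $d-1\ge5d/6$ and $s\le n$, so their product is at most $b^{5d/6}\le\beta^d$. Thus \eqref{eq:term} is at most $k^{3/2}(2\alpha\beta)^v$. Each dead vertex uses at least two live legs, so $2f\le3v$ and $v\ge2j/5$. Now apply \eqref{eq:ab}.
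\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Condition on $U_1,U_2,U_3$, on which the coefficients of $F$ may depend. Whitening turns the observation into $S+g$, where $g$ is an independent standard Gaussian vector and
\[
S=\theta^{-1/2}(A\Sigma_0A^T)^{-1/2}A\,\U(\Xi+N).
\]
Apply Theorem~\ref{thm:SW} to each entry of $X=\U\,\Xi$. Cauchy--Schwarz, over the entries and then over the $U_i$, gives
\[
(\E\langle F,X\rangle)^2\le\mathcal C\;\E\|F\|_F^2,\qquad\mathcal C=\E\Big[\|\U\|^2\sum_{j\le D}\theta^{-j}|\kappa_j|_\U^2\Big].
\]
By \eqref{eq:Om}, $|\kappa|_\U\le\|\kappa\|_F$, so the sum is always at most $s^{CD}$. The event $\|\U\|^2>C(n/k)^3$ therefore contributes at most $(n/k)^3e^{-cn}$ to $\mathcal C$. Lemmas~\ref{lem:cum} and~\ref{lem:graph}, together with $|\mathcal G_j|\le(j!)^3$, give
\[
\mathcal C\le C\Big(\frac nk\Big)^3\Big(e^{-ck}+s\,k^{3/2}\sum_{j=1}^D\big[(2D)^C\theta^{-1}(2\alpha\beta)^{2/5}\big]^j\Big).
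\]
By \eqref{eq:ab} and $\gamma=\delta/20$, we have $\theta^{-1}(2\alpha\beta)^{2/5}\le Cs^{-\delta/4}$. If the constant in $D=\lfloor s^{c\delta}\rfloor$ is small and $s\ge s_0$, the square bracket is at most $1/2$. Since $\E\|X\|_F^2=2\lceil n/2\rceil^3$,
\[
\frac{\mathcal C}{\E\|X\|_F^2}\le\frac{Cs}{k^{3/2}}\le Cs^{-1/2+9/40}\le s^{-1/4}.
\]
Expanding the square gives $\E\|F-X\|_F^2\ge\E\|X\|_F^2-\mathcal C$, which completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclude}

For balanced third-order CP models, uniform and stable recovery to fixed accuracy is possible in polynomial time from nearly $nr$ measurements up to rank $n^{2/3}$. For ranks polynomially larger, and at most $n$, low-degree estimators need polynomially more measurements under slight noise, whichever linear map is used. Our exponents agree for $r\le n^{5/7}$. For larger ranks a gap remains; at $r=n$ the exponent lies between $13/6$ and $5/2$. It would also be interesting to treat higher orders, and to determine whether exact recovery is possible with the same number of measurements.

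\end{document}
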